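# Exact Recovery of Interaction Kernels from a Single Trajectory in Second-Order Interacting Agent Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Guarantees for learning the interaction laws of a system of agents usually require many independent trajectories, or infinitely many agents, together with a coercivity condition that holds on average. We prove that one short trajectory of one finite system can determine the laws exactly. We consider heterogeneous second-order systems with Gaussian-type initial data and smooth, not necessarily analytic, radial kernels, which are unknown on a compact interval of positive distances. When the number of agents is large, with high probability no other Lipschitz energy, alignment and environment kernels produce the observed trajectory. This follows from a coercivity inequality along that trajectory, valid on an entire infinite-dimensional Sobolev space. Consequently, least squares is consistent from a single trajectory, and on smoother classes it converges polynomially in the number of observation times.

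## 1 Introduction

Flocks, schools, cell colonies and planetary systems are modelled as agents whose accelerations are sums of pairwise influences. The functions describing these influences, the interaction kernels, are rarely known, and a substantial literature estimates them from trajectories. Miller, Tang, Zhong and Maggioni (2020) developed this theory for second-order systems, the simplest of which is

$$
\ddot x_i=\frac1N\sum_{k\ne i}\Big[\phi^E(|x_k-x_i|)(x_k-x_i)+\phi^A(|x_k-x_i|)(\dot x_k-\dot x_i)\Big],\qquad i=1,\dots,N. \tag{1.1}
$$

They prove that least squares converges as the number $M$ of independent trajectories grows, provided a coercivity condition holds in expectation. They point out that their bounds do not improve with the number $L$ of observation times, and that they control only a combination of $\phi^E$ and $\phi^A$.

Behind the dependence on $L$ lies a basic question: does one trajectory determine the law at all? A flock or a planetary system often cannot be restarted. Its trajectory is a curve in a space of very high dimension, and each measured acceleration mixes the values of the kernels at up to $N-1$ distances. A Lipschitz kernel can also oscillate on arbitrarily fine scales, where a law of large numbers over finitely many agents says nothing.

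Our main result is that the answer is yes. Let $\mathcal T\psi$ be the change in the forces along the observed trajectory when the kernels are changed by $\psi$, and fix $0<r_0<R$. For each large $N$, with high probability, there is $c>0$ such that

$$
c\,\|\psi\|_{L^2}^2\le\|\mathcal T\psi\|_{H^1(0,\tau)}^2\qquad\text{for all }\psi\in H^1_0(r_0,R). \tag{1.2}
$$

The observation time $\tau$ tends to zero as $N$ grows. No limit is taken in (1.2), and its left side controls each kernel separately. Thus the kernels are determined with zero error when $M=1$.

Sections 2–4 describe the model and the inference problem. Section 5 proves (1.2), and Section 6 treats the estimators. Section 7 gives examples and limits. Technical proofs are in Appendices A–C.

### 1.1 Comparison with existing work

The theory for $M\to\infty$ is due to Lu et al. (2019), Lu, Maggioni and Tang (2021) and Miller et al. (2020). Wang, Seroussi and Lu (2023) obtained sharp rates in a noisy regression model. Coercivity in expectation is studied by Li et al. (2021) and Li and Lu (2020).

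The closest work on one trajectory is that of Bongini et al. (2017). They treat first-order systems as $N\to\infty$, assuming a coercivity condition that they verify in special cases. Chen (2020) and Belomestny, Podolskij and Zhou (2024) treat one trajectory of a stochastic system. In these works the error vanishes only in a limit.

Exact identification is known for analytic models with finitely many parameters (Sontag, 2002). Without structure, a trajectory determines a continuous vector field only if it is dense (Shumaylov et al., 2025). To our knowledge, (1.2) is the first exact result for a typical finite trajectory of a many-agent system over a non-analytic, infinite-dimensional class of kernels.

We borrow two ideas from dynamical systems. The first is that sums of compositions with contractions become small on high derivatives (Ruelle, 1989). The second is that transversality yields almost orthogonality, and so regularity for almost every parameter (Peres and Schlag, 2000; Tsujii, 2001; Avila, Gouëzel and Tsujii, 2006). Here the extreme velocities supply the contractions, and the initial states supply the parameters. Our proof combines them by using two different identities for the same unknown, in complementary regions of frequency.

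## 2 Model description

There are $N$ agents in $\mathbb R^d$, $d\ge2$. Agent $i$ has mass $m_i$, type $\kappa(i)\in\{1,\dots,K\}$ and state $z_i=(x_i,v_i,\xi_i)\in\mathbb R^{2d+1}$, where $v_i=\dot x_i$. Type $\kappa$ has $N_\kappa$ agents. With $r_{ik}=|x_k-x_i|$, the system is

$$
\begin{aligned}
m_i\dot v_i&=F^{v}(z_i)+\sum_{k\ne i}\frac1{N_{\kappa(k)}}\Big[\phi^E_{ik}(r_{ik})(x_k-x_i)+\phi^A_{ik}(r_{ik})(v_k-v_i)\Big],\\
\dot\xi_i&=F^\xi(z_i)+\sum_{k\ne i}\frac1{N_{\kappa(k)}}\phi^\xi_{ik}(r_{ik})(\xi_k-\xi_i).
\end{aligned} \tag{2.1}
$$

Here $\phi_{ik}$ abbreviates $\phi_{\kappa(i)\kappa(k)}$, and $\phi_{\kappa\kappa'}=(\phi^E_{\kappa\kappa'},\phi^A_{\kappa\kappa'},\phi^\xi_{\kappa\kappa'})$. We collect the kernels in one function $\phi$ with values in $\mathbb R^{3K^2}$. This is the model of Miller et al. (2020) with kernels depending on distance. Masses, types and non-collective forces are known.

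**Assumption 1.** There is $C_0\ge1$ such that $C_0^{-1}\le m_i\le C_0$ and $N_\kappa\ge N/C_0$. The maps $F^v$, $F^\xi$ and $x\mapsto\phi(|x|)$ are smooth, and each of them, denoted $f$, satisfies
$$|D^qf(z)|\le C_0^{q+1}(q!)^{C_0}(1+|z|)^{C_0}\qquad(q\ge0).$$

This Gevrey condition allows non-analytic kernels, including compactly supported ones.

**Assumption 2.** The initial states $z_i(0)$ are independent. Their densities lie between $C_0^{-1}$ and $C_0$ times the standard Gaussian density.

## 3 Preliminaries and notation

Fix $0<r_0<R$, and put
$$\ell=\log N,\qquad n=\lceil\ell^{7/4}\rceil,\qquad\tau=\exp(-\ell^{1/16}).$$
Unless stated otherwise, constants $C,c$ depend only on $d,K,C_0,r_0,R$, and $N$ is larger than such a constant. The letter $P$ denotes a quantity $\ell^C$ that may change from line to line. Thus $P\tau\to0$ and $1/\tau=N^{o(1)}$.

| Notation | Definition |
|---|---|
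| $\omega$ | the initial condition $(z_1(0),\dots,z_N(0))$ |
| $\Omega$ | $\{\omega:\max_a\lvert z_a(0)\rvert<\ell\}$ |
| $w_a$ | the initial speed $\lvert v_a(0)\rvert$ |
| $e_{ik}$ | $(x_k-x_i)/r_{ik}$ |
| $\dot r_{ik}$ | the time derivative $e_{ik}\cdot(v_k-v_i)$ of $r_{ik}$ |
| $I$, $I^+$ | $[r_0,R]$, $[r_0/2,2R]$ |
| $\mathcal H$ | the functions in $H^1(\mathbb R;\mathbb R^{3K^2})$ supported in $I$ |

Along the solution starting at $\omega$, define

$$
B_{ik}=\frac N{N_{\kappa(k)}}\begin{pmatrix}(x_k-x_i)/m_i&(v_k-v_i)/m_i&0\\0&0&\xi_k-\xi_i\end{pmatrix},\qquad
(\mathcal T_\omega\psi)_i(t)=\sum_{k\ne i}B_{ik}(t)\,\psi_{ik}(r_{ik}(t)). \tag{3.1}
$$

The collective part of $(\dot v_i,\dot\xi_i)$ is $N^{-1}(\mathcal T_\omega\phi)_i$.

**Lemma 3.** Let $\omega\in\Omega$. The solution exists on $[0,\tau]$, and on this interval the following hold.

(a) $|\dot z_a|\le P$ and $\|\partial z_b(t)/\partial z_a(0)-\delta_{ab}\mathrm{Id}\|\le P\tau(\delta_{ab}+1/N)$.

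(b) If $r_{ik}\ge r_0/8$ throughout, then $|\partial_t^qr_{ik}|+\|\partial_t^qB_{ik}\|\le P^{q+1}$ for $q\le n+1$, with $P$ independent of $q$.

(c) For such a pair, any $r$, and any $\lambda\ge\tau^4$,
$$\sum_{t:\ r_{ik}(t)=r,\ |\dot r_{ik}(t)|\le\lambda}|\dot r_{ik}(t)|\le5\lambda .$$

The proof is in Appendix A. Call $(i,k)$ *active* if $r_{ik}(t)\in I^+$ for some $t\in[0,\tau]$. An active pair has $r_0/4\le r_{ik}\le3R$ throughout. By (c) and a change of variables, $\mathcal T_\omega:\mathcal H\to H^1(0,\tau)$ is bounded, uniformly in $\omega\in\Omega$.

## 4 Inference problem and learning approach

### 4.1 Problem setting and loss functional

The kernels are unknown on $I$ and known outside it. For example, they may be supported in $I$, as in the admissible spaces of Miller et al. (2020) with a positive minimal radius.

We observe the states of one trajectory at equispaced times $0=t_1<\dots<t_L=\tau$. We also observe the derivatives $(\dot v_i,\dot\xi_i)$, possibly with errors. Subtracting the non-collective terms gives data $y_{il}$, and the loss is

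$$
\mathcal E_L(\varphi)=\frac1L\sum_{l=1}^L\sum_{i=1}^N\frac1{N_{\kappa(i)}}\Big|y_{il}-\frac1N(\mathcal T_\omega\varphi)_i(t_l)\Big|^2. \tag{4.1}
$$

The size of the errors is $\sigma=\mathcal E_L(\phi)^{1/2}$.

### 4.2 Overview of the argument

Suppose $\mathcal T_\omega\psi=0$. Solving the equation of agent $i$ for the term of one neighbour $j$ expresses $\psi(r)$ through values $\psi(g(r))$, where $g'=\dot r_{ik}/\dot r_{ij}$.

- **Smooth kernels.** If $j$ is the radially fastest neighbour, every $g$ is a contraction. After $n$ differentiations the term of $j$ outweighs all the others together. This reduces uniqueness among $C^n$ kernels to a low-frequency problem.
- **Rough kernels.** A Lipschitz $\psi$ cannot be differentiated $n$ times. We regard it as a function of $(r,\omega)$ and differentiate in a negative Sobolev norm. Frequencies pointing mostly in the $\omega$ direction are still controlled by the fastest neighbour. The others are controlled by cancellation among many neighbours.
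- **A single trajectory.** Duality turns the estimate in $(r,\omega)$ into an estimate for almost every fixed $\omega$.

## 5 Identifiability of kernels from one trajectory

**Definition 4 (Coercivity along a trajectory).** The trajectory starting at $\omega\in\Omega$ is *coercive* if
$$c(\omega):=\inf_{\psi\in\mathcal H\setminus\{0\}}\frac{\|\mathcal T_\omega\psi\|^2_{H^1(0,\tau)}}{\|\psi\|^2_{L^2}}>0 .$$

**Theorem 5 (Exact identifiability).** Under Assumptions 1 and 2, the trajectory is coercive with probability at least $1-\delta_N$, where $\delta_N\to0$ is a sequence depending only on $d,K,C_0,r_0,R$.

On this event, let $\varphi$ be any locally Lipschitz family of kernels equal to $\phi$ outside $I$. If the observed trajectory solves (2.1) on $[0,\tau]$ with kernels $\varphi$, then $\varphi=\phi$.

The second statement follows from the first, because $\varphi-\phi\in\mathcal H$ and $\mathcal T_\omega(\varphi-\phi)=0$. The rest of this section proves the first.

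### 5.1 Pairs that scan a distance

Define the *fast agents* and the *probes* of type $\kappa$ by
$$J^+=\{k:w_k^2\ge2\ell-\ell^{1/3}\},$$
$$J_\kappa=\{j:\kappa(j)=\kappa,\ w_j^2\ge2\ell-\ell^{1/8},\ |x_j(0)|^2+\xi_j(0)^2\le\log\ell\}.$$
The *leader* $j_\kappa$ is the initially fastest agent of type $\kappa$. For a probe $j$ and $k\ne j$, put

$$
\theta_{jk}=\begin{cases}1-\ell^{-2/3}/5,&k\notin J^+,\\ 1-\ell^{-5/4}/5,&k\in J^+\text{ and }j\text{ is a leader},\\ 1+\ell^{-7/8},&\text{otherwise.}\end{cases}
$$

**Definition 6.** Let $j$ be a probe. The pair $(i,j)$ *scans* $r\in I^+$ if $r_{ij}=r$ at some time $t_{ij}(r)\in(0,\tau)$ and the following hold. In (S2)–(S4), $k\ne j$ ranges over the agents with $(i,k)$ active.

- (S1) On $[0,\tau]$, $w_j/2<|\dot r_{ij}|<2w_j$, and $B_{ij}^\dagger=(B_{ij}^TB_{ij})^{-1}B_{ij}^T$ exists with norm less than $\ell^2$.
- (S2) On $[0,\tau]$, $|\dot r_{ik}|<\theta_{jk}|\dot r_{ij}|$.
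- (S3) If $k\in J^+$, then $|e_{ik}-(\dot r_{ik}/\dot r_{ij})e_{ij}|>N^{-1/4}$ on $[0,\tau]$.
- (S4) $\dot r_{ik}(t_{ij}(r))\ne0$.

**Proposition 7.** There is an event $\mathcal G\subset\Omega$, with probability tending to one, on which the following hold.

- (G1) $j_\kappa\in J_\kappa$ and $|J_\kappa|\ge\exp(\ell^{1/8}/3)$ for every $\kappa$, and $|J^+|\le\exp(\ell^{1/3})$.
- (G2) For every $r\in I^+$, probe $j$ and type $\kappa$, there are at least $N\tau/P$ agents $i$ of type $\kappa$ such that $(i,j)$ scans $r$.
- (G3) The times at which all $r_{ik}$ and all $\dot r_{ik}$ are nonzero are dense in $[0,\tau]$.
- (G4) If $\psi\in C^{300d}(\mathbb R)$ is supported in $I^+$, $\|\psi\|_{C^{300d}}\le N^{0.01}\|\psi\|_\infty$ and $(\mathcal T_\omega\psi)(0)=0$, then $\psi=0$.

The proof is in Appendix B. By (G1), every leader $j$ satisfies

$$
\sum_{k\ne j}\theta_{jk}^n\le e^{\ell^{1/3}}e^{-\ell^{1/2}/5}+Ne^{-\ell^{13/12}/5}\le e^{-\ell^{1/2}/6}. \tag{5.1}
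$$

### 5.2 Uniqueness among smooth kernels

**Proposition 8.** Let $\omega\in\mathcal G$. If $\psi\in C^n(\mathbb R)$ is supported in $I^+$ and $\mathcal T_\omega\psi=0$ on $[0,\tau]$, then $\psi=0$.

*Proof.* Take supremum norms also over pairs of types. Fix $r\in I^+$ and types $\kappa,\kappa'$. Let $j=j_{\kappa'}$, choose $i$ of type $\kappa$ such that $(i,j)$ scans $r$, and put $\theta_{jj}=1$. At time $t_{ij}(r)$, each active pair $(i,k)$ satisfies

$$
\Big|\partial_t^n\big[B_{ik}\psi_{ik}(r_{ik})\big]-\dot r_{ik}^{\,n}B_{ik}\psi_{ik}^{(n)}(r_{ik})\Big|\le(\theta_{jk}|\dot r_{ij}|)^n\sum_{q=1}^nP^q\|\psi^{(n-q)}\|_\infty .
$$

Indeed, each differentiation either falls on $\psi$ and creates a factor $\dot r_{ik}$, or falls on one of at most $n+1$ other factors. At most $(n+1)^{2q}$ terms have exactly $q\ge1$ differentiations of the second kind. In such a term, each undifferentiated factor $\dot r_{ik}$ is bounded by $\theta_{jk}|\dot r_{ij}|$, which is at least $1$. By Lemma 3(b), the remaining factors have product at most $P^{3q+1}$.

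Sum over $k$, multiply by $\dot r_{ij}^{-n}B_{ij}^\dagger$, and use (5.1). Taking the supremum over $r,\kappa,\kappa'$ gives

$$
\|\psi^{(n)}\|_\infty\le\tfrac12\|\psi^{(n)}\|_\infty+\sum_{q=1}^nP^q\|\psi^{(n-q)}\|_\infty .
$$

Suppose $\psi\ne0$, and let $\Lambda^n=\|\psi^{(n)}\|_\infty/\|\psi\|_\infty$. The Landau–Kolmogorov inequality on the line gives $\|\psi^{(q)}\|_\infty\le2\Lambda^q\|\psi\|_\infty$ for $q\le n$. Hence $1\le4\sum_{q=1}^n(P/\Lambda)^q$, so $\Lambda\le5P$. Now (G4) applies and gives $\psi=0$, a contradiction. ∎

### 5.3 An estimate for rough kernels

Treat $y=(r,\omega)$ as one variable, with Fourier variable $(\rho,\eta)$. For $0<\epsilon\le1$, put

$$
p=(p_0,p_r,p_\omega)=(1,\ \epsilon\rho,\ \epsilon n^{-3}\eta),\qquad\|f\|_\pm=\big\||p|^{\pm n}\hat f\big\|_{L^2},\qquad\Gamma=\{|p_r|\ge|p|/n\}.
$$

The norms $\|\cdot\|_+$ and $\|\cdot\|_-$ are dual. We write $p_a$ and $\nabla_a$ for the parts of $p_\omega$ and $\nabla_\omega$ belonging to agent $a$. We will choose $\epsilon$ last, so constants in $O(\epsilon)$ may depend on $N$ and on all coefficient functions.

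A *branch* is a pair $(c,g)$, where $c(y)$ is a smooth compactly supported matrix function and $g(y)$ is real and smooth near $\operatorname{supp}c$. With $g'=\partial_rg$, we require $0<|g'|\le2$ and $|\nabla_\omega g|\le10$ on $\operatorname{supp}c$. Put $G(y)=(g(y),\omega)$ and

$$
\theta=\max\Big(\tfrac12,\ \sup_{\operatorname{supp}c}|g'|\Big),\qquad
\varpi=\|c\|_\infty\Big(\sup_{y'}\sum_{y\in\operatorname{supp}c,\ G(y)=y'}|g'(y)|\Big)^{1/2}.
$$

Let $V$ be the $L^2$-adjoint of $u\mapsto(g')^{n+1}c\,(u\circ G)$. The next two lemmas are proved in Appendix C.

**Lemma 9.** The operator $V$ is bounded in $\|\cdot\|_+$, uniformly in $\epsilon$. If $\hat f$ vanishes on $\Gamma$, then
$$\|Vf\|_+\le(2\theta^n\varpi+O(\epsilon))\|f\|_+ .$$

**Lemma 10.** Let $q\le3$, and let branches be indexed by a subset of $\mathcal A_1\times\dots\times\mathcal A_q$, where the $\mathcal A_l$ are sets of agents. Suppose that $|\nabla_ag_\alpha|\ge\gamma>0$ on $\operatorname{supp}c_\alpha$ whenever $a$ is an entry of $\alpha$. If $\hat f$ is supported in $\Gamma$, then

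$$
\Big\|\sum_\alpha V_\alpha f\Big\|_+\le\Big(P\gamma^{-q}\prod_{l=1}^q|\mathcal A_l|^{1/2}\,\max_\alpha\big[\max(1,\theta_\alpha)^n\varpi_\alpha\big]+O(\epsilon)\Big)\|f\|_+ .
$$

For a ball $O\subset\Omega$ and $\psi\in L^2(O;\mathcal H)$, extended by zero, write

$$
\mathcal N(\psi)=\big\|\langle\rho\rangle^{n+1}|p|^{-n}\hat\psi\big\|_{L^2},\qquad
\|\mathcal T\psi\|^2=\int_O\|\mathcal T_\omega\psi(\cdot,\omega)\|_{H^1(0,\tau)}^2\,d\omega ,
$$

where $\langle\rho\rangle=(1+\rho^2)^{1/2}$. Since $\langle\rho\rangle\le|p|/\epsilon$, the quantity $\mathcal N(\psi)$ is finite, although $\psi$ has only one derivative in $r$ and none in $\omega$.

**Proposition 11.** For each $\omega_0\in\mathcal G$ there are a ball $O$ centred at $\omega_0$ and constants $C_1,\epsilon_0>0$, depending on the system and on $\omega_0$, such that
$$\mathcal N(\psi)\le C_1\big(\|\psi\|_-+\epsilon^{-n}\|\mathcal T\psi\|\big)$$
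for all $\psi\in L^2(O;\mathcal H)$ and $\epsilon\le\epsilon_0$.

*Proof.* **Step 1: two identities.** Fix types $\kappa,\kappa'$, and let $J$ be either $\{j_{\kappa'}\}$ or $J_{\kappa'}$. Consider pairs $(i,j)$ with $\kappa(i)=\kappa$ and $j\in J$. At $\omega_0$, each $r\in I$ is scanned by at least $|J|N\tau/P$ of them, and these pairs also scan a neighbourhood of $r$.

Average over these pairs and use a partition of unity. This gives smooth functions $\chi_{ij}(r)$, each compactly supported in the interior of the set scanned by $(i,j)$, with
$$0\le\chi_{ij}\le\frac P{|J|N\tau},\qquad\sum_{i,j}\chi_{ij}=1\ \text{ on }I .$$

Freeze the $\chi_{ij}$, the speeds, the sets of agents and the active pairs at their values for $\omega_0$. For $\omega$ near $\omega_0$, conditions (S1)–(S4) persist on $\operatorname{supp}\chi_{ij}$, the times $t_{ij}(r,\omega)$ are smooth, and inactive pairs do not enter $I$.

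Evaluate (3.1) at $t_{ij}$, multiply by $\chi_{ij}B_{ij}^\dagger$, and sum over $(i,j)$. Doing this for all $\kappa,\kappa'$ gives

$$
\psi=\sum_{\alpha=(i,j,k)}c_\alpha\,(\psi\circ G_\alpha)+h,\qquad g_\alpha(r,\omega)=r_{ik}\big(t_{ij}(r,\omega),\omega\big). \tag{5.2}
$$

Here $(i,k)$ is active and $k\ne j$. The matrix $c_\alpha$ has the single nonzero block $-\chi_{ij}B_{ij}^\dagger B_{ik}$. We multiply it by a cutoff in $\omega$ equal to $1$ on a smaller ball $O$. The term $h$ consists of the functions $\chi_{ij}B_{ij}^\dagger(\mathcal T_\omega\psi)_i(t_{ij})$, so $\|\partial_rh\|_{L^2}$ is bounded by a constant times $\|\mathcal T\psi\|$.

The choice $J=\{j_{\kappa'}\}$ gives the *leader identity*, and $J=J_{\kappa'}$ gives the *probe identity*.

**Step 2: the branches.** At $t=t_{ij}$,
$$g_\alpha'=\dot r_{ik}/\dot r_{ij},\qquad\nabla_\omega g_\alpha=\nabla_\omega r_{ik}-g_\alpha'\nabla_\omega r_{ij}.$$
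With respect to the current positions, the last combination has three nonzero blocks. They are $e_{ik}$ for agent $k$, $-g'_\alpha e_{ij}$ for agent $j$, and $g'_\alpha e_{ij}-e_{ik}$ for agent $i$. Lemma 3(a) therefore gives $|\nabla_\omega g_\alpha|\le10$ and

$$
|\nabla_kg_\alpha|\ge\tfrac14,\qquad|\nabla_jg_\alpha|\ge\tfrac12|g'_\alpha|-\tfrac1N,\qquad|\nabla_ig_\alpha|\ge\tfrac12|e_{ik}-g'_\alpha e_{ij}|-\tfrac1N . \tag{5.3}
$$

By (S2) and (S4), each $(c_\alpha,g_\alpha)$ is a branch, with $\theta_\alpha\le\theta_{jk}$. Suppose $|g'_\alpha|\le\lambda$ on $\operatorname{supp}c_\alpha$, where $\lambda\ge\tau^4$. By (S1) and Lemma 3(c), the sum of $|g'_\alpha|$ over preimages is at most $20\lambda$. Hence

$$
\varpi_\alpha\le\frac{P\lambda^{1/2}}{|J|N\tau}. \tag{5.4}
$$

**Step 3: frequencies outside $\Gamma$.** Use the leader identity. By (5.1) and (5.4),
$$\sum_\alpha2\theta_\alpha^n\varpi_\alpha\le P\tau^{-1}e^{-\ell^{1/2}/6}\le\tfrac18 .$$
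By Lemma 9, for small $\epsilon$ we have $\|\sum_\alpha V_\alpha f\|_+\le\frac14\|f\|_+$ whenever $\hat f$ vanishes on $\Gamma$.

**Step 4: frequencies in $\Gamma$.** Use the probe identity, and fix $\kappa,\kappa'$. For $k\notin J^+$, split $c_\alpha$ smoothly into a part supported in $\{|g'_\alpha|\le2\tau^4\}$ and a part supported in $\{|g'_\alpha|\ge\tau^4\}$. We apply Lemma 10 to three groups of terms, using (5.3) and (5.4).

1. *Terms with $k\notin J^+$ and $|g'_\alpha|\le2\tau^4$.* Fix $j$, and use the indices $(i,k)$ with $\gamma=1/4$. After summing over $j$, the bound is
$$|J|\cdot PN\cdot\frac{\tau^2}{|J|N\tau}=P\tau .$$

2. *Terms with $k\notin J^+$ and $|g'_\alpha|\ge\tau^4$.* Here $|e_{ik}-g'_\alpha e_{ij}|\ge1-|g'_\alpha|\ge\ell^{-2/3}/5$. Use all three indices with $\gamma=\tau^4/4$. The bound is
$$P\tau^{-12}\cdot N|J|^{1/2}\cdot\frac1{|J|N\tau}=P\tau^{-13}|J|^{-1/2}.$$

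3. *Terms with $k\in J^+$.* Fix $(j,k)$. By (S3) we may use the index $i$ with $\gamma=N^{-1/4}/4$. Since $\theta_\alpha^n\le\exp(2\ell^{7/8})$, summing over $(j,k)$ gives
$$|J||J^+|\cdot PN^{1/4}N^{1/2}\cdot\frac{e^{2\ell^{7/8}}}{|J|N\tau}\le N^{-1/4+o(1)} .$$

By (G1), all three bounds tend to zero as $N\to\infty$. So for large $N$ and then small $\epsilon$, we have $\|\sum_\alpha V_\alpha f\|_+\le\frac14\|f\|_+$ whenever $\hat f$ is supported in $\Gamma$.

**Step 5: combining the identities.** Let $u=\partial_r^{n+1}\psi$, so that $\|u\|_-<\infty$. Differentiating either version of (5.2) in the sense of distributions gives

$$
u=\sum_\alpha(g'_\alpha)^{n+1}c_\alpha\,(u\circ G_\alpha)+\sum_\alpha\sum_{q\le n}c_{\alpha,q}\,\big((\partial_r^q\psi)\circ G_\alpha\big)+\partial_r^{n+1}h ,
$$

with $c_{\alpha,q}$ smooth and supported in $\operatorname{supp}c_\alpha$. By the first part of Lemma 9 and duality, the double sum has $\|\cdot\|_-$ norm at most $C'\sum_{q\le n}\|\partial_r^q\psi\|_-$, where $C'$ does not depend on $\epsilon$. Also $\|\partial_r^{n+1}h\|_-\le\epsilon^{-n}\|\partial_rh\|_{L^2}$.

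Given $f$ with $\|f\|_+\le1$, write $f=f_1+f_2$ with $\hat f_2=1_\Gamma\hat f$. Pair the differentiated leader identity with $f_1$, and the differentiated probe identity with $f_2$. Steps 3 and 4 give, after enlarging $C'$,

$$
\|u\|_-\le\tfrac12\|u\|_-+C'\sum_{q\le n}\|\partial_r^q\psi\|_-+C'\epsilon^{-n}\|\mathcal T\psi\| .
$$

For every $\delta>0$ and $q\le n$ we have $|\rho|^q\le\delta|\rho|^{n+1}+C_\delta$. The intermediate derivatives can therefore be absorbed, which proves the proposition. ∎

### 5.4 Proof of Theorem 5

Fix $\omega_0\in\mathcal G$. Constants may now depend on the system and on $\omega_0$. We first remove $\|\psi\|_-$ from Proposition 11, and then pass to individual trajectories. Brackets denote the inner product in $L^2(dr)$.

**Step 1: finitely many measurements control the weak norm.** Let $\mu(t)$ be a smooth vector function, compactly supported in the open dense set of times in $(0,\tau)$ given by (G3). For $\omega$ near $\omega_0$, the changes of variables $r=r_{ik}(t)$ give
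$$\int_0^\tau\mu\cdot\mathcal T_\omega\varphi\,dt=\langle\varphi,f_\mu(\cdot,\omega)\rangle ,$$
where $f_\mu$ is smooth in $(r,\omega)$ and compactly supported in $r$.

Let $\mathcal H^+$ consist of the functions in $H^{n+1}(\mathbb R)$ supported in $I^+$. They belong to $C^n$. By Proposition 8, no nonzero $\varphi\in\mathcal H^+$ is orthogonal to all the $f_\mu(\cdot,\omega_0)$.

For $\delta>0$, the set $\{\varphi\in\mathcal H^+:\|\varphi\|_{L^2}=1,\ \delta\|\varphi\|_{H^{n+1}}\le1\}$ is compact in $L^2$. It is covered by the open sets $\{|\langle\varphi,f_\mu(\cdot,\omega_0)\rangle|>1\}$. Hence, for some finite set $\mathcal M$ of functions $\mu$,

$$
\|\varphi\|_{L^2}\le\delta\|\varphi\|_{H^{n+1}}+\sum_{\mu\in\mathcal M}|\langle\varphi,f_\mu(\cdot,\omega_0)\rangle|\qquad(\varphi\in\mathcal H^+). \tag{5.5}
$$

**Step 2: removing the lower-order term.** Let $W$ be the Fourier multiplier $(1+|p_\omega|^2)^{-n/2}$, which acts only in $\omega$. Its symbol lies between $|p|^{-n}$ and $\langle\epsilon\rho\rangle^n|p|^{-n}$. Let $\varrho_\epsilon$ be a standard mollifier in $r$, supported in $[-\epsilon,\epsilon]$. Then

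$$
\|\psi\|_-\le\|W\psi\|_{L^2},\qquad\|\varrho_\epsilon*W\psi\|_{L^2_\omega H^{n+1}_r}\le C_2\mathcal N(\psi),\qquad\|W\psi-\varrho_\epsilon*W\psi\|_{L^2}\le\epsilon\mathcal N(\psi),
$$

where $C_2$ depends only on $n$. For small $\epsilon$, the function $\varrho_\epsilon*W\psi(\cdot,\omega)$ lies in $\mathcal H^+$. Apply (5.5) to it and take $L^2$ norms in $\omega$:

$$
\|W\psi\|_{L^2}\le(C_2\delta+C_\delta\epsilon)\mathcal N(\psi)+\sum_{\mu\in\mathcal M}\big\|W\langle\psi,f_\mu(\cdot,\omega_0)\rangle\big\|_{L^2_\omega}. \tag{5.6}
$$

Let $\tilde f_\mu$ be $f_\mu(r,\omega)-f_\mu(r,\omega_0)$, multiplied by a cutoff in $\omega$ equal to $1$ on $O$. Then
$$\langle\psi,f_\mu(\cdot,\omega_0)\rangle=\int_0^\tau\mu\cdot\mathcal T_\omega\psi\,dt-\langle\psi,\tilde f_\mu\rangle .$$
By the Leibniz rule and duality,
$$\|W(\tilde f_\mu\cdot\psi)\|_{L^2}\le\big(\|\tilde f_\mu\|_\infty+O(\epsilon)\big)\|W\psi\|_{L^2}.$$

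Choose $\delta$ with $C_1C_2\delta\le1/8$. Next shrink $O$ and the cutoff so that the $\|\tilde f_\mu\|_\infty$ are small. For all small $\epsilon$, the sum in (5.6) is then at most $\frac12\|W\psi\|_{L^2}+C\|\mathcal T\psi\|$. Finally fix such an $\epsilon\le\epsilon_0$ with $C_1C_\delta\epsilon\le1/8$. Proposition 11 now gives

$$
\mathcal N(\psi)\le C\|\mathcal T\psi\|\qquad\text{for all }\psi\in L^2(O;\mathcal H). \tag{5.7}
$$

**Step 3: individual trajectories.** For $b\in\mathbb Z$ and a coordinate vector $\mathbf e$ of $\mathbb R^{3K^2}$, let $f_{b,\mathbf e}(r)=e^{\mathrm i\pi br/R}\mathbf e$. Multiply it by a fixed cutoff in $(r,\omega)$ equal to $1$ on $I\times O$, and pair it with $\psi$. Since $|p|^n\langle\rho\rangle^{-n-1}\le\langle\rho\rangle^{-1}\langle\eta\rangle^n$, Plancherel's theorem and (5.7) give

$$
\Big|\int_O\langle\psi(\cdot,\omega),f_{b,\mathbf e}\rangle\,d\omega\Big|\le\frac C{1+|b|}\|\mathcal T\psi\| .
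$$

By the Riesz representation theorem, this integral equals $\int_O\langle\mathcal T_\omega\psi,h_{b,\mathbf e}(\omega)\rangle_{H^1}\,d\omega$ for some $h_{b,\mathbf e}\in L^2(O;H^1(0,\tau))$ of norm at most $C/(1+|b|)$.

Take $\psi(r,\omega)=\varphi(r)1_E(\omega)$, where $E\subset O$ is measurable and $\varphi$ lies in a countable dense subset of $\mathcal H$. Since $\mathcal T_\omega$ is bounded, it follows that for almost every $\omega\in O$,
$$\langle\varphi,f_{b,\mathbf e}\rangle=\langle\mathcal T_\omega\varphi,h_{b,\mathbf e}(\omega)\rangle_{H^1}\qquad\text{for all }\varphi\in\mathcal H\text{ and all }b,\mathbf e .$$

The function $Z(\omega)=\sum_{b,\mathbf e}\|h_{b,\mathbf e}(\omega)\|_{H^1}^2$ is integrable on $O$, so it is finite almost everywhere. Parseval's identity on $[0,2R]$ gives
$$2R\,\|\varphi\|_{L^2}^2\le Z(\omega)\,\|\mathcal T_\omega\varphi\|_{H^1}^2\qquad(\varphi\in\mathcal H).$$

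Thus almost every point of $O$ is coercive. Countably many such balls cover $\mathcal G$, and the law of $\omega$ has a density. So the theorem follows from Proposition 7. ∎

## 6 Consistency and convergence rate of estimators

Let $s\ge1$ be an integer. Consider a hypothesis space containing $\phi$, for which the differences $\varphi-\phi$ are supported in $I$ and bounded in $W^{s,\infty}(\mathbb R)$. Let $\hat\phi$ be any element with $\mathcal E_L(\hat\phi)\le\mathcal E_L(\phi)$, for example a minimizer of (4.1).

**Theorem 12 (Learning from one trajectory).** Suppose the trajectory is coercive.

(a) For every $s\ge1$, $\|\hat\phi-\phi\|_\infty\to0$ as $L\to\infty$ and $\sigma\to0$.

(b) For $s\ge2$ and $L\ge s$,
$$\|\hat\phi-\phi\|_{L^2}\le C\,(\sigma+L^{-s})^{1-1/s},$$
where $C$ depends on the trajectory and the hypothesis space, but not on $L$ or $\sigma$. With exact data the error is $O(L^{-(s-1)})$.

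*Proof.* Put $\psi=\hat\phi-\phi$ and $f=\mathcal T_\omega\psi$. The function $f$ is bounded in $W^{s,\infty}(0,\tau)$. By the triangle inequality, its root mean square over the observation times is at most $C\sigma$. Piecewise Lagrange interpolation on groups of $s$ consecutive times gives $\|f\|_{L^2}\le C(\sigma+L^{-s})$.

For (a), the functions $\psi$ form a precompact set in the supremum norm. Every limit point lies in $\mathcal H$ and is annihilated by $\mathcal T_\omega$, so it is zero.

For (b), combine coercivity with $\|f\|_{H^1}\le C\|f\|_{L^2}^{1-1/s}\|f\|_{H^s}^{1/s}$. ∎

## 7 Applications

Assumption 1 holds for the Cucker–Smale kernel $\phi^A(r)=(1+r^2)^{-\beta}$. It also holds when a constant $\phi^E$ is added, as in the flocking example of Miller et al. (2020). It allows the self-propulsion force $(a-b|v|^2)v$, and conservative systems with Gevrey pair potentials. A system without an environment variable is covered by adding an inert Gaussian $\xi$.

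In each case, with high probability, every nonzero Lipschitz change of the kernels supported in $I$ changes the observed trajectory. A model that reproduces this one trajectory therefore reproduces the dynamics from every other initial condition, and for every other number of agents.

Two limits are intrinsic.

- **Kernels of several variables.** Suppose a kernel is unknown on an open set of two or more Lipschitz features. Finitely many trajectories on a bounded time interval visit a compact null subset of it. Adding a smooth bump away from that subset changes none of the data. So exact recovery is special to kernels of one variable.
- **Very short observations.** In time $T\le\tau$, the pairwise distances cover a set of length at most $PN^2T$. If this is less than $R-r_0$, the same construction applies.

## 8 Conclusion and further directions

One short trajectory of a large second-order system determines its radial energy, alignment and environment kernels exactly. Coercivity holds along that trajectory on an infinite-dimensional space, and finer sampling in time makes the estimators converge without further trajectories.

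Several questions remain open. Our threshold on $N$ is very large, and we give no explicit lower bound for $c(\omega)$. The competing kernels may be rough, but the true ones must satisfy Assumption 1 and be known outside $[r_0,R]$. The proof uses Gaussian tails, and does not cover compactly supported initial distributions. It would also be interesting to know whether the $H^1$ norm in (1.2) can be replaced by the $L^2$ norm.

## Appendix A. Control of the flow

*Proof of Lemma 3.* (a) Let $X$ be the vector field of (2.1). On $\{\max_a|z_a|\le2\ell\}$ we have $|X_b|\le P$ and $\|\partial X_b/\partial z_a\|\le PE_{ab}$, where $E_{ab}=\delta_{ab}+1/N$. Since $P\tau\to0$, the solution stays in this set up to time $\tau$. Entrywise $E^2\le3E$, so the Picard series of the variational equation gives the derivative bound.

(b) Use the maximum norm over agents. For $q\le n+1$ we have $q!\le P^q$, so Assumption 1 gives $\|D^qX\|\le P^{q+1}$. The same bound holds for $B_{ik}$ as a function of the state, and for $r_{ik}$ where $r_{ik}\ge r_0/8$.

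The $q$-th derivative of such a function along the flow is a sum of $q!$ terms. Each has $q+1$ factors, carrying $q$ derivatives in total. The sum is at most $q!P^{2q+1}$, which proves (b) after enlarging $P$.

(c) The claim is immediate if the level set has at most five points. Otherwise, Rolle's theorem gives a zero of each of the first five derivatives of $r_{ik}$. By (b), $|\ddot r_{ik}|\le P\tau^4$ on $[0,\tau]$. Since $\dot r_{ik}$ vanishes between any two points of the level set, the sum is at most $2\int_0^\tau|\ddot r_{ik}|\le P\tau^5\le\lambda$. ∎

## Appendix B. Properties of a typical initial condition

We prove Proposition 7. Here "with high probability" means with probability tending to one, uniformly over systems with the given constants. Clearly $\Omega$ has high probability.

### B.1 Extreme speeds and (G1)

For $y\ge1$, the probability that $w_a^2\ge y$ is comparable to $y^{d/2-1}e^{-y/2}$. Markov's and Chebyshev's inequalities give the cardinality bounds in (G1), and also $\max_aw_a^2\le2\ell+\ell^{1/8}$, with high probability.

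Choose $y_N$ such that the expected number of agents with $w_a^2\ge y_N$ is $\sqrt{\log\ell}$. Then $y_N=2\ell+O(\log\ell)$. With high probability, these agents include every type and number fewer than $\log\ell$. So every leader has $w^2\ge y_N$ and is among the $\lfloor\log\ell\rfloor$ fastest agents.

Since $d\ge2$, the hazard rate of $w_a^2$ is at most $C_0^2/2$. Condition on the identities of the $b$ fastest agents and on the speeds of the others. The $b$ speeds are then independent, each conditioned to exceed the largest remaining speed. So the gap between the $b$-th and $(b+1)$-th squared speeds is less than $\ell^{-1/4}$ with probability at most $Cb\ell^{-1/4}$. Summing over $b\le\log\ell$ shows that, with high probability,

$$
w_k^2\le w_j^2-\ell^{-1/4}\qquad\text{whenever }j\text{ is a leader and }w_k<w_j. \tag{B.1}
$$

Now condition on all speeds, and let $u_a=v_a(0)/w_a$. The triples $(x_a(0),\xi_a(0),u_a)$ are independent. Their densities are at most $C_0^2$ times the product of Gaussian and uniform densities. Hence every leader is a probe with high probability, which completes (G1).

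We also need to avoid the agents faster than a leader. Let $\Lambda_k$ be the line $x_k(0)+\mathbb Ru_k$, and let $\delta=\ell^{-1/8}$. This line passes within $2\delta$ of a given point with probability at most $C\delta$. It passes within $2\delta$ of two given points, at least $r_0$ apart, with probability at most $C\delta^2$.

Fix a leader $j$, faster agents $k,k'$ (possibly equal), and $r\in I^+$. The probability that $x_j(0)+ru_j$ is within $2\delta$ of $\Lambda_k$ and $x_j(0)-ru_j$ is within $2\delta$ of $\Lambda_{k'}$ is at most $C\delta^2$. A union bound over $j,k,k'$ and a $\delta$-net of $I^+$ gives $C\delta(\log\ell)^2\to0$. So with high probability, for each leader $j$ and $r\in I^+$ there is a sign $\varsigma$ with

$$
\operatorname{dist}\big(x_j(0)+\varsigma ru_j,\ \Lambda_k\big)\ge\delta\qquad\text{for all }k\text{ with }w_k>w_j. \tag{B.2}
$$

For the other probes, take $\varsigma=1$.

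### B.2 Scanning pairs: (G2) and (G3)

Call $i$ a *candidate* for $(j,r)$ if, at time zero,
$$0<\varsigma(r_{ij}-r)<\tau,\qquad\angle(x_i-x_j,\ \varsigma u_j)\in[1/\ell,2/\ell],\qquad|v_i|\le\ell^{-2},\qquad1\le\xi_j-\xi_i\le2 .$$

Condition on the initial state of a probe $j$. Fix a sign, and replace the range of $r_{ij}$ by an interval of a fixed grid of mesh $\tau/3$. Each other agent satisfies the resulting conditions independently, with probability at least $\tau/P$. Apply Chernoff's bound and a union bound over probes, types, signs and grid intervals. With high probability, every $(j,r)$ has at least $N\tau/P$ candidates of each type.

**Conditions (S1) and (S2).** By Lemma 3(a), a candidate satisfies
$$\dot r_{ij}=-\varsigma w_j\big(1+O(\ell^{-2})\big),\qquad|\dot r_{ik}|\le w_k+2\ell^{-2}\qquad\text{on }[0,\tau].$$
So $r_{ij}$ crosses $r$ at a time in $(0,\tau)$. The component of $v_j-v_i$ orthogonal to $e_{ij}$ has norm at least $c\ell^{-1/2}$. Hence the least singular value of $B_{ij}$ is at least $c/\ell$, which proves (S1).

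We also have $|\dot r_{ik}/\dot r_{ij}|\le w_k/w_j+O(\ell^{-2})$. The speed bounds and (B.1) give (S2), except when $j$ is a leader and $w_k>w_j$. In that case $x_i(t)$ is within $C/\ell$ of the point in (B.2), and $r_{ik}\le3R$. So $e_{ik}$ makes an angle at least $c\delta$ with $\pm u_k$. Therefore
$$|\dot r_{ik}/\dot r_{ij}|\le(1+\ell^{-7/8})(1-c\ell^{-1/4})+O(\ell^{-2})<\theta_{jk}.$$

**Condition (S3).** Let $h=N^{-1/4}$. We count triples of distinct agents with $j,k\in J^+$, both $(i,j)$ and $(i,k)$ active, and $|\dot r_{ij}|\ge1$ throughout, for which the quantity in (S3) is at most $h$ at some time.

That quantity is $P$-Lipschitz in time, so it is at most $Ph$ at some multiple $t$ of $h$. Then $e_{ik}$ is within $Ph$ of $\pm e_{ij}$, and $\dot r_{ik}$ is within $Ph$ of $\pm\dot r_{ij}$. These conditions confine $(z_i,z_j,z_k)(t)$ to a set of volume at most $Ph^d$.

Fix the other initial states. The map from these three initial states to their values at time $t$ is defined on a convex set, and its derivative is within $P\tau$ of the identity. It is therefore injective, with Jacobian at least $1/2$. Where $j,k\in J^+$, the initial density is at most $N^{-2+o(1)}$.

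So the expected number of such triples on $\Omega$ is at most
$$N^3\cdot h^{-1}\cdot Ph^d\cdot N^{-2+o(1)}\le N^{3/4+o(1)},$$
because $d\ge2$. With high probability there are at most $N^{4/5}$ of them. Discarding the corresponding candidates leaves at least $N\tau/P$.

**Condition (S4).** Fix $j$, and two pairs $\{i,k\}\ne\{i',k'\}$ not containing $j$. Consider the open set of $(r,\omega)$, with $\omega\in\Omega$, on which:

- $r_{ij},r_{ik},r_{i'j},r_{i'k'}>r_0/8$ and $|\dot r_{ij}|,|\dot r_{i'j}|>1$ on $[0,\tau]$;
- both crossing times $t_{ij}(r),t_{i'j}(r)$ exist in $(0,\tau)$.

On this set Lemma 3 gives
$$\nabla_{v_a(0)}\big[\dot r_{ik}(t_{ij})\big]=(\delta_{ak}-\delta_{ai})e_{ik}+O(P\tau),$$
and likewise for $(i',k')$. Each pair contains an agent missing from the other, so the two gradients are linearly independent. The common zero set of the two functions has codimension two in $(r,\omega)$, and its projection to $\omega$ is null.

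Hence, almost surely, for every $(j,r)$ at most one unordered pair $\{i,k\}$ violates (S4). This removes at most two candidates, and (G2) follows.

Finally, at each fixed time the flow is a diffeomorphism onto its image. So almost surely all $r_{ik}$ and $\dot r_{ik}$ are nonzero at every rational time. This is (G3).

### B.3 Low frequencies: (G4)

All states in this subsection are taken at time zero. Put $q=300d$, $H=\lceil N^{1/(100d)}\rceil$ and $\mathcal B=\{|x|^2\le1.8\ell\}$. Let $\nu_\kappa=\sum_{\kappa(k)=\kappa}\delta_{x_k}$, and fix distinct unit vectors $\mathbf u_1,\dots,\mathbf u_K$. With high probability the following hold.

1. For each unit grid cube $Q$ meeting $\mathcal B$, every grid subcube of $Q\times[0,1]^{d+1}$ of side $1/H$ contains the state of an agent of each type.
2. At most $N^{0.16}$ agents have $|x_k|^2\ge1.7\ell$.
3. For every $\zeta\in\frac\pi{2R}(\mathbb Z+\frac12)^d$ with $|\zeta|\le H$, the matrix $(\hat\nu_\kappa(|\zeta|\mathbf u_l))_{l,\kappa}$ has least singular value at least $K^{-1/2}N^{0.4}$.

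For item 1, the expected number of agents of each type in a subcube is at least $N^{0.07}$, so a union bound applies. Item 2 follows from Markov's inequality.

For item 3, the columns are independent. Condition on all but one, and choose a unit vector $\mathbf y$ orthogonal to them. The distance of the remaining column from their span is at least $|\sum_kY_k|$, where $Y_k=\sum_l\bar{\mathbf y}_le^{-\mathrm i|\zeta|\mathbf u_l\cdot x_k}$ and $k$ ranges over that type.

Under the Gaussian law, these exponentials have covariance matrix $e^{-|\zeta|^2|\mathbf u_l-\mathbf u_{l'}|^2/2}-e^{-|\zeta|^2}$. It is positive definite, continuous in $|\zeta|\ge\pi/(4R)$, and tends to the identity at infinity. So Assumption 2 gives $\operatorname{Var}Y_k\ge c$.

The Berry–Esseen theorem, applied to the real or the imaginary part, gives $\mathbb P(|\sum_kY_k|\le N^{0.4})\le CN^{-0.1}$. The least singular value is at least $K^{-1/2}$ times the smallest of these column distances. There are at most $CN^{0.01}$ points $\zeta$, so item 3 follows.

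**A deconvolution inequality.** Let $\Psi_1,\dots,\Psi_K$ be supported in $\{|x|\le2R\}$, with $C^q$ norms at most $CN^{0.01}$. Suppose all have the form $a(|x|)$, or all have the form $a(|x|)x$. For $\Theta=\sum_\kappa\Psi_\kappa*\nu_\kappa$, we claim

$$
\max_\kappa\|\Psi_\kappa\|_\infty\le N^{-1/3}\sup_{\mathcal B}|\Theta|+N^{-2}. \tag{B.3}
$$

By item 2,
$$\|\Theta\|_{L^1}\le P\sup_{\mathcal B}|\Theta|+CN^{0.16}\max_\kappa\|\Psi_\kappa\|_\infty .$$
By symmetry, the $\hat\Psi_\kappa(\zeta)$ all have the form $b_\kappa(|\zeta|)$, or all have the form $b_\kappa(|\zeta|)\zeta/|\zeta|$. So item 3 gives $|\hat\Psi_\kappa(\zeta)|\le CN^{-0.4}\|\Theta\|_{L^1}$ at the lattice points with $|\zeta|\le H$.

The exponentials of this lattice form an orthogonal basis on $[-2R,2R]^d$. In the expansion of $\Psi_\kappa$, the points with $|\zeta|>H$ contribute at most $CN^{0.01}H^{d-q}\le N^{-2.9}$. Hence
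$$\|\Psi_\kappa\|_\infty\le CN^{-0.39}\|\Theta\|_{L^1}+N^{-2.9}.$$
Inserting the bound on $\|\Theta\|_{L^1}$ and absorbing gives (B.3).

**Conclusion.** Suppose $\psi$ satisfies the hypotheses of (G4), with $\|\psi\|_\infty=1$. Fix a type $\kappa$. For $z=(x,v,\xi)$, define

$$
\Phi(z)=\sum_k\frac N{N_{\kappa(k)}}\Big(\psi^E_{\kappa\kappa(k)}\,(x_k-x)+\psi^A_{\kappa\kappa(k)}\,(v_k-v),\ \ \psi^\xi_{\kappa\kappa(k)}\,(\xi_k-\xi)\Big),
$$

with the kernels evaluated at $|x_k-x|$. Then $\Phi$ vanishes at the state of every agent of type $\kappa$.

We use the standard argument for functions with scattered zeros (compare Narcowich, Ward and Wendland, 2005). On each cube of item 1,
$$\|\Phi\|_\infty\le\frac CH\|\nabla\Phi\|_\infty\le\frac CH\|\Phi\|_\infty^{1-1/q}\|\Phi\|_{C^q}^{1/q}.$$
Since $\|\Phi\|_{C^q}\le PN^{1.01}$ and $H^q\ge N^3$, we obtain $|\Phi|\le1/N$ on $\mathcal B\times[0,1]^{d+1}$.

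Taking differences in $v$ and in $\xi$ isolates the scalar convolutions involving $\psi^A$ and $\psi^\xi$. They are at most $2/N$ on $\mathcal B$. By (B.3), these kernels are $O(N^{-4/3})$.

The energy part of $\Phi$ is therefore at most $PN^{-1/3}$ on $\mathcal B$. A second use of (B.3) gives $\|\psi^E_{\kappa\kappa'}\|_\infty\le PN^{-2/3}$ for every $\kappa'$. As $\kappa$ was arbitrary, this contradicts $\|\psi\|_\infty=1$. ∎

## Appendix C. Weighted composition operators

Let $\mathbf D=(1,-\mathrm i\epsilon\partial_r,-\mathrm i\epsilon n^{-3}\nabla_\omega)$. Its symbol is $p$, so $\|f\|_+=\|\mathbf D^{\otimes n}f\|_{L^2}$. For a branch, define the linear map
$$\mathsf L(y)p=\big(g'p_0,\ \ p_r,\ \ g'p_\omega-n^{-3}p_r\nabla_\omega g\big).$$
For each local inverse of $G$, the chain rule gives $g'\,[\mathbf D(f\circ G^{-1})]\circ G=\mathsf L\,\mathbf Df$. Since the Jacobian of $G$ is $g'$,
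$$Vf(y')=\sum_{G(y)=y'}\operatorname{sgn}(g')\,(g')^n\,c^Tf(y).$$

Applying $\mathbf D$ a total of $n$ times gives

$$
\big\|\mathbf D^{\otimes n}Vf-U\mathbf D^{\otimes n}f\big\|_{L^2}=O(\epsilon)\|f\|_+,\qquad
Uh(y')=\sum_{G(y)=y'}\operatorname{sgn}(g')\,(\mathsf L^{\otimes n}\otimes c^T)\,h(y). \tag{C.1}
$$

Indeed, a derivative falling on a coefficient produces a factor $\epsilon$. Moreover $\|\mathbf D^{\otimes q}f\|_{L^2}\le\|f\|_+$ for $q\le n$, because $p_0=1$.

Apply Cauchy–Schwarz to the sum over preimages, with weights $|g'|$, and change variables. This gives

$$
\|Uh\|_{L^2}\le\varpi\,\|\mathsf L^{\otimes n}h\|_{L^2(\operatorname{supp}c)}. \tag{C.2}
$$

Expanding $|\mathsf Lp|^2$ and using $|g'|\le\theta\le2$ and $|\nabla_\omega g|\le10$ gives

$$
|\mathsf Lp|^2\le Q(p):=p_r^2+\theta^2(|p|^2-p_r^2)+n^{-2}|p|^2. \tag{C.3}
$$

In particular, $\|\mathsf L\|\le3$ and $\|U\|\le2\max(1,\theta)^n\varpi$.

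*Proof of Lemma 9.* Uniform boundedness follows from (C.1) and the bound on $\|U\|$.

Inequalities between positive semidefinite matrices pass to tensor powers, and $Q$ has constant coefficients. So (C.2), (C.3) and Plancherel's theorem give
$$\|U\mathbf D^{\otimes n}f\|_{L^2}\le\varpi\,\|Q(p)^{n/2}\hat f\|_{L^2}.$$
Outside $\Gamma$ we have $Q(p)\le(\theta^2+2n^{-2})|p|^2$. Since $\theta\ge1/2$, we have $(\theta^2+2n^{-2})^{n/2}\le2\theta^n$. ∎

For Lemma 10 we use the standard semiclassical calculus (Zworski, 2012, Chapters 4, 9 and 14). Operators with Kohn–Nirenberg symbols of order zero are uniformly bounded on $L^2$. Their principal symbols multiply under composition and transform as functions on the cotangent bundle under changes of variables, with errors of norm $O(\epsilon)$.

Let $\beta,\tilde\beta$ be smooth even functions of $p/|p|$; these are symbols of that class. Localize to sets on which $G$ is a diffeomorphism. Since $G$ carries the frequency $p$ at $y$ to $\mathsf L(y)p/g'$, the calculus gives

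$$
\beta(\mathsf L(y)p)\,\tilde\beta(p)=0\ \text{ for all }y\in\operatorname{supp}c\text{ and all }p\quad\Longrightarrow\quad\|\beta(\mathbf D)\,U\,\tilde\beta(\mathbf D)\|=O(\epsilon). \tag{C.4}
$$

*Proof of Lemma 10.* Let $\gamma'=\gamma/(20n^4)$. For each agent $a$, choose such a symbol $\beta_a$ with values in $[0,1]$, equal to $1$ where $|p_a|\ge\gamma'|p|$ and to $0$ where $|p_a|\le\gamma'|p|/2$. Since $\sum_a|p_a|^2\le|p|^2$,

$$
\sum_a\beta_a^2\le(2/\gamma')^2. \tag{C.5}
$$

Also choose $\beta_\Gamma$ equal to $1$ on $\Gamma$ and supported in $\{|p_r|\ge|p|/(2n)\}$.

Let $a$ be an entry of $\alpha$. If $p\in\operatorname{supp}\beta_\Gamma$ and $|p_a|\le\gamma'|p|$, then
$$|(\mathsf L_\alpha p)_a|\ge\frac{\gamma}{2n^4}|p|-2\gamma'|p|=8\gamma'|p|\ge\gamma'|\mathsf L_\alpha p| .$$
Thus the frequency of agent $a$ is large either before or after $U_\alpha$ acts. By (C.4), $(1-\beta_a)U_\alpha(1-\beta_a)\beta_\Gamma=O(\epsilon)$. So for $h$ with Fourier support in $\Gamma$,
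$$U_\alpha h=\beta_aU_\alpha h+(1-\beta_a)U_\alpha\beta_ah+O(\epsilon)\|h\|_{L^2}.$$

Fourier multipliers commute and preserve Fourier support. We may therefore apply this identity for each entry of $\alpha$ in turn:

$$
U_\alpha h=\sum_{E\subset\{1,\dots,q\}}M_{\alpha,E}\,\beta_{\alpha,E^c}\,U_\alpha\,\beta_{\alpha,E}\,h+O(\epsilon)\|h\|_{L^2},\qquad\beta_{\alpha,E}=\prod_{l\in E}\beta_{\alpha_l}.
$$

Here each $M_{\alpha,E}$ is a Fourier multiplier of norm at most $1$.

Fix $E$, sum over $\alpha$, and pair with any $h'\in L^2$. By Cauchy–Schwarz, the result is at most
$$\max_\alpha\|U_\alpha\|\,\Big(\sum_\alpha\|\beta_{\alpha,E}h\|^2\Big)^{1/2}\Big(\sum_\alpha\|\beta_{\alpha,E^c}h'\|^2\Big)^{1/2}.$$

By (C.5), each index $l$ contributes $(2/\gamma')^2$ to one of these two sums and $|\mathcal A_l|$ to the other. Therefore

$$
\Big\|\sum_\alpha U_\alpha h\Big\|_{L^2}\le\Big((4/\gamma')^q\prod_l|\mathcal A_l|^{1/2}\max_\alpha\|U_\alpha\|+O(\epsilon)\Big)\|h\|_{L^2}.
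$$

Take $h=\mathbf D^{\otimes n}f$ and use (C.1). Since $n\le P$, this is the claimed bound. ∎
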